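# Message Passing Is Optimal for Unsupervised Crowdsourcing with o(n log n) Bits of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a crowdsourcer with limited memory and unlimited computing time who receives the answers of $n$ randomly assigned users as a stream. The stream is either a series of independent meta-tasks, each read once, or a single meta-task read a bounded number of times. In both settings, no algorithm with $o(n\log n)$ bits has a smaller limiting error than belief propagation, which uses $O(n)$ bits. This holds for all degrees and reliability distributions, with no complexity assumption. The order $n\log n$ is sharp. We also find the trade-off between memory and learning time: with linear memory, an unbiased crowd takes $\Theta(\log\log n)$ questions per user to learn.

## I. Introduction

An on-line crowdsourcer gives each of many small questions to several users and must infer the true answers without knowing whom to trust. The usual remedy is message passing. Every user carries a weight, the weights are used to estimate the answers, and the estimates are used to update the weights [11]. Kesidis and Kurve [12] studied two ways of running it:

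- many iterations on a single meta-task; and
- one iteration on each of a series of independent meta-tasks, so that only the weights pass from one meta-task to the next.

They closed by asking how much optimality is lost by working node by node.

Against a competitor who stores all the data, the loss depends on the crowd. Belief propagation (BP) is optimal when each question has sufficiently many users [16], but message passing is suboptimal for some crowds in a dense limit [18]. However, with $n$ users answering a few questions each, recording who answered what takes order $n\log n$ bits, whereas the weights take order $n$.

We show that any improvement on BP needs memory of the larger order. After reading $k$ rounds of questions, fresh or repeated, every algorithm with $M$ bits satisfies

$$
\text{error}\ \ge\ \text{error of BP}-C\sqrt{\frac{r^k(M+n)}{n\log n}},
$$

where $r$ is the number of users per question. The algorithm need not be local, symmetric or fast. To our knowledge, exact optimality of BP among all memory-bounded algorithms was not previously known.

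The reliability of the crowd determines what can then be achieved. If $p$ is the probability that a user answers correctly, put $\mu=\mathsf E(2p-1)$ and $\phi=\mathsf E(2p-1)^2$. For a single meta-task with $s$ questions per user, the threshold $(r-1)(s-1)\phi^2=1$ found for linear iterations in [11], [12] turns out to govern all bounded-pass algorithms with $o(n\log n)$ bits. For a series, the number of questions per user needed to beat guessing is of order $1+\log\min\{1/|\mu|,\ n\log n/M\}$.

Section II gives the model. Section III bounds the information retained after one iteration. Section IV derives the main result and the threshold. Section V proves the trade-off and the sharpness of $n\log n$. Section VI compares earlier lower bounds, and Section VII is a summary.

## II. Model Background

### A. Users, questions and rounds

There are $n$ users, $r\ge2$ divides $n$, and $m=n/r$. The hidden types $\theta_a$ of the users are i.i.d. with a known law $\nu$ on a set $\Sigma$ of $q\ge2$ elements.

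Questions come in *rounds*. Round $j$ has $m$ questions with $r$ numbered seats each. The users fill the seats by an independent uniformly random bijection $\omega_j$. Let $\partial i$ be the ordered list of users of question $i$.

Question $i$ has a truth $z_i$ and an answer record $A_i$. Given the types and seatings, the pairs $(z_i,A_i)$ of all questions are independent, with law $W(\cdot,\cdot\mid\theta_{\partial i})$ on a finite set $\mathcal Z\times\mathcal A$. The data $X_j$ of round $j$ consist of $\omega_j$ and the answer records.

The kernel $W$ is arbitrary. The *crowd model* of [4], [11], [12] is the case where $\theta_a=2p_a-1\in[-1,1]$, $z\in\{\pm1\}$, $A\in\{\pm1\}^r$, and

$$
W(z,A\mid\sigma_1,\dots,\sigma_r)=\frac12\prod_{h=1}^r\frac{1+zA_h\sigma_h}{2}.
$$

We generate a degree-regular meta-task with $s$ questions per user as $s$ rounds. The assignment arrives with the answers, as in an open marketplace, so the crowdsourcer cannot look it up later for free.

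### B. Schemes with limited memory

Fix a *schedule* $j_1,\dots,j_k$ of rounds. A series of meta-tasks has $j_t=t$. Repeated passes over one meta-task cycle through $1,\dots,s$.

At step $t$, an *$M$-bit scheme* writes a note $S_t\in\{0,1\}^M$. The note is an arbitrary function of $X_{j_t}$ and the earlier notes $\Pi_{t-1}=(S_1,\dots,S_{t-1})$. At step $k$ the scheme uses $(\Pi_{k-1},X_{j_k})$ to give estimates $\hat z_i$ for the questions of round $j_k$. Its *error* is the expected fraction of wrong estimates. In the crowd model we also use the overlap

$$
\Omega=\frac1m\sum_i\hat z_iz_i,\qquad \mathsf E\,\Omega=1-2\cdot\text{error}.
$$

A streaming algorithm with $M$ bits of memory is such a scheme, its notes being its memory states between rounds. In lower bounds we may fix the random coins and assume that the scheme is deterministic.

### C. Message passing

BP for this problem [13] keeps functions $x_{j\to a}$ on $\Sigma$, initially constant. At step $t$, for each question $i$ of round $j=j_t$ and each $a\in\partial i$, it sets

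$$
\begin{aligned}
y_{a\to j}(\sigma)&\propto\nu(\sigma)\prod_{j'\ne j}x_{j'\to a}(\sigma),\\
x_{j\to a}(\sigma)&\propto\sum_z\ \sum_{\boldsymbol\sigma:\,\sigma_a=\sigma}W(z,A_i\mid\boldsymbol\sigma)\prod_{b\in\partial i\setminus a}y_{b\to j}(\sigma_b).
\end{aligned}\tag{1}
$$

At step $k$ it outputs the $z$ that maximizes $\sum_{\boldsymbol\sigma}W(z,A_i\mid\boldsymbol\sigma)\prod_{b\in\partial i}y_{b\to j_k}(\sigma_b)$.

Logarithms are natural, and $H$, $I$, $D$ denote entropy, mutual information and relative entropy. Constants $C$ depend only on $r$, $q$ and $|\mathcal A|$, unless stated otherwise.

## III. Information Retained After One Iteration

### A. Ancestry of a question

The *ancestry* of a question $i$ of round $j_t$ is exposed backwards in time. Start with $i$ and its users. For $u=t-1,\dots,1$ and each user found so far, expose that user's question in round $j_u$ and its other users, unless it is already exposed. At most $r^t$ users are found.

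The *ideal ancestry* is the random tree obtained when the user through whom a question is exposed takes a uniformly random seat, and the other seats go to new users. Types, truths and answers are drawn from $\nu$ and $W$. Its law does not depend on $n$.

Let $e_k$ be the least probability of error in estimating the root's truth from the ideal ancestry at $t=k$ and its answers.

**Lemma 1.** *The ancestries of two distinct questions of round $j_t$ can be coupled with two independent ideal ancestries so that they agree except with probability $8r^{2t}/n$. The error of BP is within $8r^{2k}/n$ of $e_k$.*

*Proof.* We may assume $2r^t\le n/2$. In each round the unexposed seats form whole questions, so the seat number of an unseated user is uniform. Each further user drawn is uniform among at least $n/2$ candidates, of whom at most $2r^t$ were found before. There are at most $2r^t$ draws, which gives the first claim.

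A message $x_{j'\to b}$ used at step $u$ was computed at the last earlier reading of round $j'$. Hence (1) unrolls into the ancestry, and on a tree it computes the exact posterior. ∎

### B. Views

The *view* of a user records the surrounding answers without any user names, as in [1]. Let $V_a^0$ be empty. If $a$ has seat $h$ at question $i$ of round $j_t$, put

$$
U_i^t=\big(A_i,(V_b^{t-1})_{b\in\partial i}\big),\qquad V_a^t=(h,U_i^t).
$$

Then $V^t=(V_a^t)_a$ determines all earlier views, and $U_i^t$ is a function of the ancestry of $i$ and its answers.

If a user's view at step $t$ has $J_t$ possible values, then $J_t\le r|\mathcal A|J_{t-1}^r$. So $J_t\le J:=(r|\mathcal A|)^{r^k}$ for $t\le k$. For the rest of this section assume

$$
J\le n^{1/10},\quad\text{which implies } r^k\le\log n.\tag{2}
$$

Define a random law on $\Sigma^n$, a product over the questions of round $j_t$, by

$$
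\beta_t=\bigotimes_i\mathsf P(\theta_{\partial i}\in\cdot\mid U_i^t).
$$

**Lemma 2.** $\mathsf E\,D(P_{\theta\mid V^{t-1},X_{j_t}}\,\|\,\beta_t)\le Cn^{9/10}$.

*Proof.* Write $U_i=U_i^t$ and $T_i=(\theta_{\partial i},U_i)$. Renaming the users preserves the law of the model and leaves $T=(T_i)_i$ unchanged. So $T$ is independent of $\omega_{j_t}$. Renumbering the questions shows that $T$ is exchangeable.

The pair $(V^{t-1},X_{j_t})$ carries the same information as $(\omega_{j_t},U)$. Therefore the left side equals

$$
\sum_iH(T_i\mid U_i)-H(T\mid U)\ \le\ mH(T_1)-H(T).
$$

Each $T_i$ takes at most $K=q^rJ$ values. Let $f$ be its law and $\hat f$ the empirical law of $T$. Given $\hat f$, the sequence $T$ is uniform over its rearrangements. The method of types [3] gives

$$
H(T)\ge m\,\mathsf EH(\hat f)-K\log(m+1).
$$

By Lemma 1 and (2), each coordinate of $\hat f$ has variance at most $C(\log n)^2/n$. Also $|u\log u-v\log v|\le|u-v|^{1/2}$ on $[0,1]$, by Cauchy–Schwarz and $\int_0^1(1+\log x)^2dx=1$. Thus

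$$
H(f)-\mathsf EH(\hat f)\le CKn^{-1/4}\sqrt{\log n}.
$$

Since $K\le q^rn^{1/10}$, the lemma follows. ∎

### C. Reading a round again

We measure what the scheme knows beyond the views by

$$
\Delta_t=I(\theta;\Pi_t\mid V^t),\qquad\Delta_0=0.
$$

Reading a round cannot increase this excess, even if the notes were written with knowledge of that round.

**Lemma 3.** *For every $j$, $\ I(\theta;\Pi_t\mid V^t,X_j)\le\Delta_t$.*

*Proof.* Let $Y$ consist of $\theta$ and all rounds other than $j$. Each note is a function of the earlier notes and of either $X_j$ or $Y$. Conditioning on such a note cannot increase the mutual information between $X_j$ and $Y$ [14]. Indeed, if $S$ is a function of $(X,R)$, then

$$
I(X;Y\mid R)=I(X,S;Y\mid R)\ge I(X;Y\mid R,S).
$$

Applying this to each note in turn gives

$$
I(X_j;\theta\mid V^t,\Pi_t)\le I(X_j;Y\mid V^t,\Pi_t)\le I(X_j;Y\mid V^t).
$$

The event $\{V^t=v\}$ is an intersection of events that each concern a single round. So the rounds, which are independent given $\theta$, remain independent given $(\theta,V^t)$. The right side is therefore $I(X_j;\theta\mid V^t)$. Expanding $I(\theta;\Pi_t,X_j\mid V^t)$ by the chain rule in both orders finishes the proof. ∎

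### D. What a short note can carry

Put

$$
Z_t=(\Pi_{t-1},V^{t-1},X_{j_t}),\qquad\mathcal E_t=\mathsf E\,D(P_{\theta\mid Z_t}\,\|\,\beta_t).
$$

Note that $Z_t$ determines $\Pi_t$, $V^t$ and $\beta_t$.

The next lemma is the source of the factor $\log n$. The notes are as informative about each of $\ell$ posterior samples as about $\theta$ itself. Symmetry makes these samples nearly independent for $\ell$ up to order $\log n$, so the notes must pay for their information $\ell$ times.

**Lemma 4.** *For every integer $\ell\ge1$, with $N=(n+1)^{Jq^\ell}$,*

$$
\Delta_t\le r\,\mathcal E_t+\frac{H(\Pi_t)+r\log N}{\ell}.
$$

*Proof.* We drop the index $t$.

*Step 1: samples.* Let $\Theta$ be an $n\times\ell$ array with rows $\Theta_a$. Under $P$, its columns are independent samples from $P_{\theta\mid Z}$, given $Z$. Under $Q$, the variable $Z$ has the same law, but the columns are independent samples from $\beta$. By convexity of relative entropy,

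$$
G:=\mathsf E\,D(P_{\Theta\mid V}\|Q_{\Theta\mid V})\le\ell\,\mathcal E.\tag{3}
$$

The marginal of $\beta$ at user $a$ depends only on $V_a$. For a view $c$, let $\lambda_c$ be the $\ell$-fold power of this marginal, and let $\lambda=\bigotimes_a\lambda_{V_a}$.

The law $\lambda$ depends only on $V$ and is also a product over columns. Under $P$, each column has the same joint law with $(\Pi,V)$ as $\theta$. Relative entropy to a product law is superadditive, so

$$
\begin{aligned}
\ell\Delta&\le\mathsf E\,D(P_{\Theta\mid\Pi,V}\|\lambda)\\
&=I(\Theta;\Pi\mid V)+\mathsf E\,D(P_{\Theta\mid V}\|\lambda)\\
&\le H(\Pi)+G+\mathsf E_P\log\frac{Q(\Theta\mid V)}{\lambda(\Theta)}.
\end{aligned}\tag{4}
$$

*Step 2: symmetry.* Fix $V$. Let $n_c$ be the number of users with view $c$, and let $\tau_c$ be the empirical law of their rows. The *profile* $\tau=(\tau_c)_c$ takes at most $N$ values. Put

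$$
F(\tau)=\sum_cn_cD(\tau_c\|\lambda_c).
$$

By the method of types, the profile $\tau$ has probability $\lambda(\tau)\ge e^{-F(\tau)}/N$ under $\lambda$.

The pair $(V,\beta)$ does not involve the scheme, and its law is invariant under renaming the users. Hence $Q(\cdot\mid V)$, like $\lambda$, is constant on arrays with the same profile. It follows that

$$
\frac{Q(\Theta\mid V)}{\lambda(\Theta)}=\frac{Q(\tau\mid V)}{\lambda(\tau)}\le N\,Q(\tau\mid V)\,e^{F(\tau)}.\tag{5}
$$

*Step 3: questions have only $r$ users.* Fix a profile $\tau$ with $Q(\tau\mid V)>0$, and consider

$$
Y_\tau=\prod_a\left(\frac{\tau_{V_a}(\Theta_a)}{\lambda_{V_a}(\Theta_a)}\right)^{1/r}.
$$

Under $Q(\cdot\mid Z)$, row $a$ has law $\lambda_{V_a}$, and the groups of rows belonging to different questions are independent. Hölder's inequality within each group of $r$ rows gives $\mathsf E_Q[Y_\tau\mid Z]\le1$. When the profile of $\Theta$ is $\tau$, we have $Y_\tau=e^{F(\tau)/r}$. Therefore

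$$
Q(\tau\mid V)\le e^{-F(\tau)/r}.
$$

So the right side of (5) is at most $N\,Q(\tau\mid V)^{1-r}$.

*Step 4: combining.* By data processing,

$$
\mathsf E_P\log\frac1{Q(\tau\mid V)}=\mathsf E\,D(P_{\tau\mid V}\|Q_{\tau\mid V})+H_P(\tau\mid V)\le G+\log N.
$$

The last term of (4) is thus at most $\log N+(r-1)(G+\log N)$. Hence $\ell\Delta\le H(\Pi)+rG+r\log N$, and (3) completes the proof. ∎

## IV. A Sequence of Iterations on One or Several Meta-Tasks

Let

$$
\epsilon=\frac{M+n}{n\log n}.
$$

**Proposition 1.** *For every $\nu$, $W$, $n$ and schedule of length $k$, every $M$-bit scheme satisfies*

$$
\text{error}\ \ge\ e_k-C\sqrt{r^k\epsilon}.\tag{6}
$$

*In the crowd model it also satisfies*

$$
\mathsf E|\Omega|\ \le\ 1-2e_k+C\sqrt{r^k\epsilon}.\tag{7}
$$

Inequality (7) covers estimation up to a global sign, which is all that is possible when $\nu$ is symmetric.

*Proof.* We have $\epsilon\ge1/\log n$. If (2) fails or $n<q^2$, then $r^k\epsilon$ is bounded below and both claims are trivial. Assume otherwise. By Lemmas 2 and 3,

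$$
\begin{aligned}
\mathcal E_t&=I(\theta;\Pi_{t-1}\mid V^{t-1},X_{j_t})+\mathsf E\,D(P_{\theta\mid V^{t-1},X_{j_t}}\|\beta_t)\\
&\le\Delta_{t-1}+Cn^{9/10}.
\end{aligned}
$$

Apply Lemma 4 with $\ell=\lfloor\frac12\log_qn\rfloor$. Then $\log N\le n^{3/5}\log(n+1)$ and $H(\Pi_t)\le tM$, so

$$
\Delta_t\le r\Delta_{t-1}+Ct\,\epsilon n.
$$

Since $\sum_ttr^{-t}<\infty$, we obtain $\mathcal E_k\le Cr^k\epsilon n$.

Given $(\theta,Z_k)$, the truths $z=(z_i)_i$ of round $j_k$ are independent, with laws $W(\cdot\mid A_i,\theta_{\partial i})$. Pass both $P_{\theta\mid Z_k}$ and $\beta_k$ through this channel to get

$$
\mathsf E\,D\Big(P_{z\mid Z_k}\,\Big\|\,\bigotimes_iP_{z_i\mid U_i^k}\Big)\le\mathcal E_k.\tag{8}
$$

By superadditivity and Pinsker's inequality, the mean total variation distance between $P_{z_i\mid Z_k}$ and $P_{z_i\mid U_i^k}$, averaged over $i$, is at most $\sqrt{\mathcal E_k/(2m)}$. By Lemma 1, every estimate of $z_i$ from $U_i^k$ errs with probability at least $e_k-8r^{2k}/n$. The scheme's estimates are functions of $Z_k$, so (6) follows.

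For (7), put $\bar\Omega=m^{-1}\sum_i\hat z_i\,\mathsf E[z_i\mid U_i^k]$. Lemma 1 gives

$$
\mathsf E|\bar\Omega|\le1-2e_k+16r^{2k}/n.
$$

Under the product law in (8), Hoeffding's lemma bounds the mean of $e^{u|\Omega-\bar\Omega|}$ by $2e^{u^2/(2m)}$. Now use $\mathsf E_Pf\le D(P\|Q)+\log\mathsf E_Qe^f$ and optimize over $u>0$. This gives

$$
\mathsf E|\Omega-\bar\Omega|\le\sqrt{2(\mathcal E_k+\log2)/m},
$$

which proves (7). ∎

**Corollary 1.** *Fix a schedule. Every sequence of schemes with $M=o(n\log n)$ has limiting error at least $e_k$, and BP attains $e_k$ with $O(n)$ bits. In the crowd model this holds for every law $\nu$ on $[-1,1]$.*

*Proof.* Use Proposition 1 and Lemma 1. The messages at a user are functions of that user's view, so they can be stored in $O(\log J)$ bits.

In the crowd model, the joint law of the data and truths of at most $k$ rounds depends only on the first $k$ moments of $\nu$. By Carathéodory's theorem, some finitely supported law has the same moments. ∎

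For a series, (1) needs only one belief per user, updated by Bayes' rule, and each answer is discarded once read. So the architecture of [12] loses nothing when its linear update is replaced by the Bayesian one.

The corollary is not special to crowds. For example, take uniform types $\pm1$, $A=\sigma_1\cdots\sigma_r$ and $z=\sigma_1$. Then $e_k=1/2$. No bounded-pass algorithm with $o(n\log n)$ bits guesses the unknowns of this noiseless linear system better than chance.

Now consider a single meta-task in the crowd model, with $s\ge2$ and $\delta=(r-1)(s-1)$. Let $\Omega^*$ be the supremum of $\limsup_n\mathsf E\,\Omega$ over all fixed schedules on its $s$ rounds and all schemes with $M=o(n\log n)$. Let $e_\infty$ be the limiting error of BP on the $(r,s)$-regular tree as its depth grows.

**Corollary 2.** *We have $\Omega^*=1-2e_\infty$. Moreover:*

1. *If $\delta\phi^2<1$, then $\Omega^*\le C'|\mu|$, where $C'$ depends only on $r,s,\phi$.*
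2. *If $\delta\phi^2>1$ and $\mu\ne0$, then $\Omega^*\ge(\delta\phi^2-1)/(r-1+\delta\phi)$.*

Thus an arbitrarily slight bias of the crowd can be amplified above the threshold, and no such scheme can amplify it below the threshold. The tree estimates used here are of a familiar kind [5], [9], [11]. What is new is that they bind all these schemes.

*Proof.* Every ideal ancestry lies in the regular tree, and long cyclic schedules exhaust that tree. So $\Omega^*=1-2e_\infty$ by Corollary 1.

Let $\hat\theta$ be the posterior mean of a user's type given $d$ layers of questions below that user. Put $v_d=\mathsf E\hat\theta^2$, so that $v_0=\mu^2$. Let $\xi$ be the posterior mean of a question's truth, given the answers of its $r-1$ child users and their subtrees.

Given these subtrees, the answers are independent noisy copies of the truth, with correlations $\hat\theta_b$. Combining two copies with correlations $u,v$ gives a posterior mean with second moment

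$$
\frac{u^2+v^2-2u^2v^2}{1-u^2v^2}\le u^2+v^2
$$

(the bound is trivial if $|uv|=1$). By induction, $\mathsf E\xi^2\le(r-1)v_d$.

At the root, which has $r$ children, the optimal mean overlap is therefore at most $\sqrt{rv_d}$. It is at least $\mathsf E|\hat\theta|\ge v_d$, by using one child alone.

*Part 1.* Consider a user whose $s-1$ child questions have means $\xi_j$ and receive that user's answers $A_j$. Put

$$
B_h(A)=\int\sigma^h\prod_j(1+\sigma A_j\xi_j)\,d\nu(\sigma),\qquad h=0,1.
$$

Given the $\xi_j$, the answers have probability $2^{1-s}B_0$, and $\hat\theta=B_1/B_0$. So the conditional mean of $\hat\theta^2$ is the uniform average of $B_1^2/B_0$ over $A$.

Let $\psi=\sum_{j<j'}\xi_j^2\xi_{j'}^2$. By orthogonality, the uniform average of $B_1^2$ is at most $\mu^2+\phi^2\sum_j\xi_j^2+2^s\psi$.

Fix a small $\kappa>0$ and suppose $|\mu|\le\kappa$. If at most one $|\xi_j|$ exceeds $\kappa$, then $B_0\ge1-2^s\kappa$. Otherwise $\hat\theta^2\le1\le\kappa^{-4}\psi$. The $\xi_j$ are independent, so

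$$
v_{d+1}\le\frac{\mu^2+\delta\phi^2v_d}{1-2^s\kappa}+C_{r,s,\kappa}\,v_d^2.
$$

Choose $\kappa$ so that the coefficient of $v_d$ is below $1$. For small $|\mu|$, induction gives $v_d=O(\mu^2)$ uniformly in $d$. For other $\mu$ the claim holds by enlarging $C'$.

*Part 2.* The posterior mean does at least as well as the best multiple of a linear statistic. Apply this to $\sum_bA_b\hat\theta_b$ at a question and to $\sum_jA_j\xi_j$ at a user:

$$
w:=\mathsf E\xi^2\ge\frac{(r-1)v_d}{1+(r-1)v_d},\qquad v_{d+1}\ge\frac{(s-1)\phi^2w}{1+(s-1)\phi w}.
$$

Hence

$$
v_{d+1}\ge\frac{\delta\phi^2v_d}{1+(r-1+\delta\phi)v_d}.
$$

The map on the right is increasing. Its iterates from $v_0>0$ converge to the stated bound. ∎

## V. A Series of Meta-Tasks with an Unreliable Crowd

Take the crowd model with $j_t=t$, $\mu\ge0$, $\phi>0$, and $\nu$ supported on at most $q$ points. The case $\mu<0$ follows by changing signs. In this section, constants depend only on $r$, $q$ and $\phi$. In particular, they do not depend on $\mu$.

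**Lemma 5.** $1-2e_k\le r^k\mu$.

*Proof.* In the ideal ancestry, let $\hat\theta^{(t)}$ be a user's posterior mean after $t$ rounds, and define $\xi$ as above. Total variation is subadditive over independent answers. So for a question of round $t+1$,

$$
\mathsf E|\xi|\le(r-1)\,\mathsf E|\hat\theta^{(t)}|.
$$

Condition on everything except the user's own answer $A$ to this question. Then $\mathsf P(A)\,\hat\theta^{(t+1)}=\frac12(\hat\theta^{(t)}+A\xi b)$, where $b\le1$ is the posterior second moment of the type after $t$ rounds.

Summing absolute values over $A$ gives $\mathsf E|\hat\theta^{(t+1)}|\le r\,\mathsf E|\hat\theta^{(t)}|$. Finally, $1-2e_k\le r\,\mathsf E|\hat\theta^{(k-1)}|\le r^k\mu$. ∎

We next construct a matching algorithm. Let $\pi_t(a)$ be the user in the seat cyclically following $a$'s at the same question of round $t$. Each $\pi_t$ is a permutation, and $\pi_t(a)$ is uniform among the other users.

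Write $a$'s answer in round $t$ as the truth times $\zeta_a^t$. Given $\theta$, the signs $\zeta_a^t$ are independent, have mean $\theta_a$, and are independent of the seatings. The agreement

$$
B_a^t=\zeta_a^t\,\zeta_{\pi_t(a)}^t
$$

is observable. For a weight vector $y$, let $\rho(y)=n^{-1}\sum_ay_a\theta_a$.

We use the bounded-differences inequality [15] in the following form. Suppose a function $f$ of a bounded number of fresh rounds changes by $O(1)$ when two users swap seats or one $\zeta_a^t$ flips. Then, given $\theta$ and the past,

$$
\mathsf P(|f-\mathsf Ef|\ge u)\le2e^{-cu^2/n}.\tag{9}
$$

For odd $R$, the majority of $R$ independent signs of mean $x$ has mean $g_R(x)$. The function $g_R$ is odd, and

$$
g_R'(x)=R\binom{R-1}{(R-1)/2}2^{1-R}(1-x^2)^{(R-1)/2}.
$$

Hence $g_R(x)\ge c_0\min\{\sqrt R\,x,1\}$ on $[0,1]$, for an absolute constant $c_0\in(0,1]$. Fix an odd $R$ with

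$$
c_0\phi\sqrt R\ge3\quad\text{and}\quad R\phi^4\ge2.
$$

A *phase* is $R$ consecutive rounds.

**Lemma 6.** *Given $y\in\{\pm1\}^n$ with $|\rho(y)|\ge\rho_0\ge n^{-1/4}$, one can reach $|\rho|\ge c_0\phi/2$ with probability $1-o(1)$, using $O(\log(2/\rho_0))$ fresh rounds and $O(n)$ bits.*

*Proof.* In each phase, use one counter per user to compute

$$
y'_a=\operatorname{sgn}\sum_tB_a^t\,y_{\pi_t(a)}.
$$

Given $\theta$ and $y$, the $R$ terms are independent signs of mean $\theta_a\rho(y)+O(1/n)$. Thus

$$
|\mathsf E\rho(y')|\ge c_0\Big(\frac1n\sum_a\theta_a^2\Big)\min\{\sqrt R\,|\rho(y)|,1\}-O(1/n).
$$

With probability $1-o(1)$ we have $n^{-1}\sum_a\theta_a^2\ge\phi-n^{-1/3}$. Then (9) gives, except with probability $2e^{-c\sqrt n}$,

$$
|\rho(y')|\ge\min\{3|\rho(y)|,\,c_0\phi\}-n^{-1/4}\ge\min\{2|\rho(y)|,\,c_0\phi/2\}.
$$

Repeat for $\lceil\log_2(2/\rho_0)\rceil$ phases. ∎

When the crowd has little or no bias, the initial correlation must be created. We grow small groups of users whose relative signs are weakly known, and then align the groups with each other.

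**Lemma 7.** *Let $(\log n)^{-2}\le\alpha\le1/4$. Using $O(\log(1/\alpha))$ rounds and $O(\alpha n\log n+n)$ bits, one can find $y\in\{\pm1\}^n$ with $|\rho(y)|\ge\alpha^{C}$, with probability at least $1-2\alpha-o(1)$.*

*Proof.* For a constant integer $d_0$ chosen below, put

$$
d=\lceil3\log_2(1/\alpha)\rceil+d_0,\qquad g=\lfloor\alpha n/R^d\rfloor,\qquad L=gR^d,\qquad\gamma=\alpha\phi^{d+1}/8.
$$

Both $R^d$ and $1/\gamma$ are at most powers of $\log n$. For large $n$ we have $\alpha n/2\le L\le\alpha n$.

*Growing the groups.* Fix $g$ users as roots and run $d$ phases. A root $a_0$ and a choice of one round $t_h$ in each phase define a path $a_h=\pi_{t_h}(a_{h-1})$, with sign

$$
\chi=\prod_{h=1}^dB^{t_h}_{a_{h-1}}.
$$

There are $L$ paths. For each partial path, store only its root, current end and sign.

Two distinct paths have the same end with probability at most $1/(n-1)$. Indeed, if they use the same rounds, their ends differ. Otherwise they must meet in the last phase in which their rounds differ, and there they use independent permutations. By Markov's inequality, there are at least $L/2$ distinct ends with probability at least $1-2\alpha$.

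The expected number of paths that repeat a user is at most $Ld^2/(n-1)$. So there are at most $\sqrt n$ of them with probability $1-o(1)$.

Keep one path for each end $a$, by a rule that depends only on the seatings. Call its root $b(a)$ and its sign $\chi_a$. Condition on seatings with the two properties above, and consider

$$
\Xi=\sum_{\text{ends }a}\theta_{b(a)}\chi_a\theta_a.
$$

A path with no repeated user contributes mean $\phi^{d+1}$. Paths with disjoint users contribute independent terms, and each user lies on at most $(d+1)R^d$ paths. Hence

$$
\mathsf E\,\Xi\ge2\gamma n-2\sqrt n,\qquad\operatorname{var}\Xi\le L(d+1)^2R^d=n^{1+o(1)}.
$$

So $\Xi\ge\gamma n$ with probability $1-o(1)$.

For $\sigma\in\{\pm1\}^g$, put $u_a^\sigma=\sigma_{b(a)}\chi_a$ at the ends and $u_a^\sigma=0$ elsewhere. Since $|\theta_b|\le1$ for each root $b$,

$$
\max_\sigma\rho(u^\sigma)\ge\Xi/n\ge\gamma.
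$$

*Aligning the groups.* In one more round $t$, store $(\pi_t(a),B_a^t)$ for each end $a$. Maximize

$$
\Gamma(\sigma)=\frac1n\sum_au_a^\sigma\,u_{\pi_t(a)}^\sigma B_a^t
$$

by exhaustive search. Given $\theta$ and the past, $\Gamma(\sigma)$ has mean $\rho(u^\sigma)^2+O(1/n)$. By (9), some $\Gamma(\sigma)$ deviates from its mean by $\gamma^2/4$ with probability at most $2^{g+1}e^{-c\gamma^4n}$. This is $o(1)$ for large $d_0$, because

$$
\frac{\gamma^4n}{g}\ge\frac{\alpha^3\phi^4(R\phi^4)^d}{8^4}\ge\frac{2^{d_0}\phi^4}{8^4}.
$$

So the maximizer has $|\rho(u^\sigma)|\ge\gamma/2$. Replacing its zeros by fair random signs gives $|\rho(y)|\ge\gamma/4\ge\alpha^C$ with probability $1-o(1)$.

The algorithm uses $Rd+1$ rounds. It stores $O(L)$ records of $O(\log n)$ bits, and $O(n)$ further bits. ∎

**Proposition 2.** *There are constants $\eta,c,C_0>0$, depending only on $r,q,\phi$, such that the following holds for $n\ge n_0(\nu,r)$ and $C_0n\le M\le n\log n$. Let $k^*$ be the least number of rounds after which some one-pass algorithm with $M$ bits of memory achieves $\mathsf E|\Omega|\ge\eta$. Then*

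$$
c\log(2\Lambda)\le k^*\le C_0\log(2\Lambda),\qquad\Lambda=\min\Big\{\frac1\mu,\ \frac{n\log n}{M}\Big\}.
$$

*If $\mu>0$, the same holds with $\mathsf E\,\Omega$ in place of $\mathsf E|\Omega|$.*

*Proof.* Take $\eta=c_0\phi/4$. By (7) and Lemma 5,

$$
\mathsf E|\Omega|\le r^k/\Lambda+C\sqrt{r^k/\Lambda}.
$$

So $r^{k^*}$ is at least a constant times $\Lambda$. Together with $k^*\ge1$, this gives the lower bound.

For the upper bound, first obtain initial weights. If $\Lambda=1/\mu$, take $y\equiv1$, which has $\rho(y)\ge\mu/2$ with probability $1-o(1)$. Otherwise apply Lemma 7 with $\alpha=c_1M/(n\log n)$, where $c_1\le c_0\phi/20$ is small enough to respect the memory limit.

In both cases, Lemma 6 then gives $|\rho(y)|\ge c_0\phi/2$ after $O(\log(2\Lambda))$ rounds in all. The failure probability is at most $c_0\phi/10+o(1)$.

If $\mu>0$, use one more round to compute

$$
n^{-1}\sum_ay_aB_a^t=\mu\rho(y)+o(1),
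$$

and negate $y$ if the result is negative.

In the last round, estimate each truth by $y_a$ times the answer of the user $a$ in the first seat. By (9), $\Omega=\rho(y)+o(1)$ with high probability. The required expectation is at least $c_0\phi/2-c_0\phi/5-o(1)\ge\eta$. ∎

**Corollary 3.** *For every $\epsilon_0>0$ there are a crowd and a fixed $k$ for which an algorithm with $\epsilon_0n\log n$ bits has limiting error strictly below $e_k$. If $\mu=0$ and $M=C_0n$, then $k^*=\Theta(\log\log n)$.*

*Proof.* Use types $\pm\sqrt\phi$. With $\epsilon_0n\log n$ bits and small $\mu>0$, the algorithm above reaches $\mathsf E\,\Omega\ge\eta$ in a number of rounds $k$ that does not depend on $\mu$ or $n$. Choose $\mu$ with $r^k\mu<\eta$ and apply Lemma 5. The second claim is a case of Proposition 2. ∎

So the condition $M=o(n\log n)$ in Corollary 1 cannot be weakened. The second claim shows that the factor $r^k$ in (7) cannot be replaced by a subexponential function of $k$.

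## VI. Similarity with Lower Bounds for Streaming

Earlier optimality results for message passing restrict either the model, as in [16], or the form of the competing algorithm. Celentano, Montanari and Wu [2] treat first-order methods on dense data. Jain, Koehler, Liu and Mossel [8] treat messages with bounded alphabets on trees. Wu et al. [19] study a streaming BP for community detection with vertex arrivals. Their lower bounds cover local algorithms with certain summary statistics, and they explicitly leave aside general memory-bounded algorithms.

Lower bounds against general algorithms have a separate history. For random constraints of fixed arity, Garg, Kothari and Raz [7] prove one-pass bounds that allow polynomially many samples but sublinear memory. Garg, Hastings, Pabbaraju and Sharan [6] give multi-pass bounds for detecting planted structures. Kapralov and Krachun [10] use a sequence of random matchings, much like our rounds, to show that beating a factor of 2 for MAX-CUT in one pass needs $\Omega(n)$ bits.

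The closest result in scale is Zhang's [20]: deciding connectivity in $p=o(\log n)$ passes needs $\Omega(n\log n/p^2)$ bits. That bound has a better dependence on the number of passes, for a worst-case decision problem. These results show that particular tasks are impossible. Proposition 1 identifies the optimal error for every kernel $W$, including when substantial estimation is possible.

The method of types, the views and the interaction inequality in Lemma 3 are classical. The use of many posterior samples in Lemma 4 is related in spirit to the high-moment progress measures of Raz [17].

## VII. Summary

For a series of meta-tasks and for boundedly many passes over a single one, message passing loses no asymptotic accuracy against algorithms with $o(n\log n)$ bits. It can lose a constant amount against algorithms with any fixed fraction of $n\log n$ bits. The threshold $\delta\phi^2=1$ applies to the whole low-memory class, and the time needed to learn an unreliable crowd is determined up to constants.

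The results assume that the assignment is random and arrives with the data, and that the memory limit applies between rounds. They do not cover a crowdsourcer who can regenerate the assignment for free. With linear memory they extend to a small multiple of $\log\log n$ steps. Whether the barrier below $\delta\phi^2=1$ survives many more passes is not settled here.
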